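\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ub}{\bar{v}}
\newcommand{\lb}{\underline{v}}
\newcommand{\ot}{\leftarrow}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{Bandit Max-Min Fair Allocation with Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much easier the \emph{bandit max-min fair allocation} (BMMFA) problem becomes when the agents rank the items beforehand.
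The item values are still unknown and must be learned from noisy semi-bandit feedback, and each item can be tried by only one agent per round.
Our first contribution is an algorithm with regret $\tilde O(m/n+(mT/n)^{2/3})$ for $n$ agents, $m$ items and $T$ rounds.
Apart from logarithmic factors, this bound depends on the size of the system only through the number of items per agent.
For example, if $m=n$ and every agent can be given constant utility per round, then $\mathrm{polylog}(n)$ rounds suffice for nearly optimal egalitarian welfare, whereas $\Omega(n)$ rounds are needed without rankings.
The algorithm combines optimism with an entropy regularizer, and we show that optimism alone fails.
It also accepts partial orders and adapts to the number of distinct values.
Our second contribution is a lower bound that matches the upper bound in all of these parameters up to logarithmic factors.
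\end{abstract}

\section{Introduction}

In this paper, we study the role of ordinal information in the \emph{bandit max-min fair allocation} (BMMFA) problem of Harada, Ito and Sumita~\cite{HIS}.
Their problem models a subscription service that lends out its stock in every period and learns from the users' ratings how to make the least satisfied user as happy as possible.
In a large service, however, a user leaves long before she has tried a noticeable part of the catalog.
On the other hand, it is easy to ask her for an ordered wish list, even if she cannot tell how much she will enjoy each entry.
Can such lists make the service fair while almost all user--item pairs are still untried?

We briefly recall the problem.
There are $n$ agents with additive valuations, a set $M$ of $m$ items and $T$ rounds.
In every round, the algorithm allocates all the items.
If agent $i$ receives item $e$, she obtains and reports a random value in $[0,1]$ with unknown mean $\mu_{ie}$.
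The reward is the \emph{egalitarian social welfare}, that is, the minimum of the agents' cumulative utilities.
The regret $R_T$ compares it with the reward of a policy that knows the means.
It is shown in~\cite{HIS} that the optimal regret is $\tilde O(m\sqrt T)$ and, for suitable ranges of the parameters, $\Omega(m\sqrt T/n)$.
Throughout, a tilde hides powers of $\ln(2mnT)$.

The reward never exceeds
\[
U\coloneqq mT/n,
\]
the average number of items that an agent receives over the horizon.
Hence the above upper bound says nothing when $T\le n^2$.
Some restriction of this kind is unavoidable, since $n$ rounds are needed just to show each item to every agent.
The conclusion of~\cite{HIS} suggests that hints from the users, such as which items they dislike, might reduce the regret.
We consider a different hint: each agent $i$ submits a total or partial order on $M$ that agrees with her means.

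Rankings are of little use without feedback.
Suppose that $m=n$, all agents submit the same ranking, and all values are $1$, except that one randomly chosen agent has value $0$ for everything but the top item.
The optimal welfare is $T$, but a rule that ignores feedback gives this agent at most $T/n$ in expectation.

There are two obstacles to combining the two kinds of information.
(a) One would like to run a binary search along each ranking.
However, all agents may need to test the same item, and an item can be tested by only $T\ll n$ agents in total.
Moreover, each test takes the item away from another agent, who may be the worst off.
(b) One may instead pool observations along the rankings and play the best allocation for the resulting upper confidence bounds (UCBs).
This rule can scan a ranking from the bottom, and it can have zero reward for $n-1$ rounds even without noise (Appendix~\ref{app:optimism}).

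\subsection{Our Contributions}

We determine the minimax regret of BMMFA with rankings up to logarithmic factors.
Suppose that each submitted order can be partitioned into at most $d$ chains, and also into at most $K$ chains on each of which the agent's mean is constant.
For complete rankings, $d=1$ and $K\le m$ bounds the number of distinct means of an agent.
If $K$ and $U$ exceed an absolute constant, the minimax regret is
\begin{equation}\label{eq:rate}
\tilde\Theta\Bigl(\frac mn+\min\bigl\{U,\ d^{1/3}U^{2/3},\ \sqrt{KU}\bigr\}\Bigr).
\end{equation}
The original model is the case $d=K=m$, which serves as our baseline.
There \eqref{eq:rate} takes the form $\min\{U,\sqrt{mU}\}$, familiar from bandits with knapsacks~\cite{BKS}, and a constant fraction of the welfare is lost as long as $T\le n$.
With complete rankings, the regret is $\tilde O(m/n+(mT/n)^{2/3})$.
In particular, if $m=n$ and the optimal welfare is $\Omega(T)$, then rankings shorten the time needed for a $(1-\epsilon)$-approximation, for a small constant $\epsilon$, from $\Omega(n)$ to $\mathrm{polylog}(n)$.
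We outline the techniques below.

\paragraph{Upper Bound}
Our algorithm fixes a target slightly below the optimistic value of the problem.
Among the fractional allocations that optimistically give every agent this target, it chooses one that spreads each agent's utility as widely as possible, in the sense of relative entropy.
The key property is that the confidence intervals cannot shrink too often on the items in use, although the algorithm may keep moving to new items.
On the other hand, an interval that does not shrink cannot remain wide on heavily used items, because of the ranking.
We balance these two facts on a separate time scale for each level of accuracy.
This bounds a weighted sum of the agents' losses, and a polynomial weighting turns it into a bound for every agent.
The algorithm needs no knowledge of $d$, $K$ or the optimal welfare, and its regret decreases with the optimal welfare.

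\paragraph{Lower Bound}
We let two agents compete for a constant fraction of the items, which have small values.
The values form a staircase, and each step hides a perturbation too small to change the ranking.
We then apply the usual argument with Pinsker's inequality~\cite{ACFS,ABL,HIS} to each pair of steps.
The bound holds even if every mean is disclosed up to a factor of two.
Thus a list of disliked items, unlike a ranking, does not improve the worst-case rate.

\subsection{Relation to Distortion with Value Queries}

The literature on distortion measures the welfare lost by using only rankings; see~\cite{HS} for allocation problems.
Closest to our question, Amanatidis et al.~\cite{ABFV1,ABFV2} show that a few value queries per agent, placed by binary search along the rankings, reduce this loss greatly.
Our setting differs in three respects.

The first difference is the access to values.
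A value query may concern any item, whatever the other agents are asked.
Here an agent evaluates an item only by holding it, and her report is noisy.

The second difference is the cost.
In the query model, only the final outcome is evaluated.
Here every trial is part of the outcome and affects the other agents.

The third difference is the objective.
These papers maximize the sum of utilities, which permits large errors for a few agents.
We have to protect every agent.

\subsection{Other Related Work}

Bandits with knapsacks~\cite{BKS}, their extension to concave objectives~\cite{AD} and their semi-bandit version~\cite{SS} have regret bounds that are polynomial in the number of arms or elementary actions.
Optimistic allocation with structured utilities is studied in~\cite{EPR}.
General analyses of optimism rely on the eluder dimension~\cite{RV}, which is $\Theta(m)$ for monotone functions on $m$ points, so they gain nothing from a ranking.
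Rankings together with value queries have also been used to approximate envy-freeness up to any good~\cite{FKV}.

We borrow several tools.
Confidence bands for monotone functions based on interval averages are standard~\cite{Dum,YB}, and the exponent $2/3$ also arises from monotone demand in posted pricing~\cite{KL}.
Entropy regularization was used in~\cite{JJST,CST} to make a fractional matching robust to edge deletions.
Our Lemma~\ref{lem:potential} adapts this idea, which rests on the Pythagorean inequality for relative entropy~\cite{Csi}, to shrinking confidence intervals and changing agent weights.
The polynomial potential in Lemma~\ref{lem:agent} comes from online load balancing~\cite{AAG}.

\section{Model}

Let $[n]=\{1,\dots,n\}$ with $n\ge2$ be the set of agents, and let $M$ be a set of $m$ items.
An allocation is a matrix $a\in\{0,1\}^{n\times m}$ with $\sum_i a_{ie}=1$ for all $e\in M$.
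The values $v^t_{ie}\in[0,1]$ are mutually independent, and $v^t_{ie}$ follows an unknown distribution $D_{ie}$ with mean $\mu_{ie}$.
The horizon $T$ is known.
In round $t$, the algorithm chooses an allocation $a^t$, possibly at random, and then observes $v^t_{ie}$ for the pairs with $a^t_{ie}=1$.

Before the first round, each agent $i$ submits a partial order $\succeq_i$ on $M$ such that
\[
f\succeq_i g\quad\Longrightarrow\quad\mu_{if}\ge\mu_{ig}.
\]
The realized values need not respect this order.
A \emph{tier} of agent $i$ is a chain of $\succeq_i$ on which $\mu_{ie}$ is constant.
We assume that, for every agent, $M$ can be partitioned into at most $d$ chains and also into at most $K$ tiers, where $1\le d\le K\le m$.
The tiers are not revealed.

We use the regrets defined in~\cite{HIS}.
Let $o^1,\dots,o^T$ be allocations maximizing $\min_i\sum_{t,e}\mu_{ie}o^t_{ie}$, and let
\[
\ALG\coloneqq\min_{i}\sum_{t,e}v^t_{ie}a^t_{ie},\qquad
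\OPT\coloneqq\min_{i}\sum_{t,e}v^t_{ie}o^t_{ie},\qquad
R_T\coloneqq\E[\OPT-\ALG].
\]
Replacing $v^t_{ie}$ by $\mu_{ie}$ defines $\ALG_\mu$, $\OPT_\mu$ and the \emph{surrogate} regret $R^\mu_T$.

Let $\cX=\{x\in\mathbb R_+^{n\times m}:\sum_i x_{ie}=1\ (\forall e\in M)\}$ be the set of fractional allocations.
For $\nu\in[0,1]^{n\times m}$, define
\begin{equation}\label{eq:LP}\tag{LP}
P(\nu)\coloneqq\max_{x\in\cX}\ \min_{i\in[n]}\ \sum_{e\in M}\nu_{ie}x_{ie}.
\end{equation}
We write $P^*=P(\mu)\le m/n$ and $W=TP^*\le U$.
Jensen's inequality and averaging over rounds give
\begin{equation}\label{eq:benchmark}
\E[\OPT]\le\OPT_\mu\le W.
\end{equation}
We may assume $P^*>0$ when proving upper bounds.
Finally, let $L=\ln(2mnT)$.
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Algorithm}

In this section, we first construct the confidence bounds and then describe the allocation rule.
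In round $t$, the algorithm computes $x^t\in\cX$ from the past and gives each item $e$, independently of the other items, to agent $i$ with probability $x^t_{ie}$.

For $I\subseteq M$, let
\[
N^t_i(I)=\sum_{s<t}\sum_{e\in I}x^s_{ie},\qquad
S^t_i(I)=\sum_{s<t}\sum_{e\in I}v^s_{ie}a^s_{ie},\qquad
G^t_i(I)=\sum_{s<t}\sum_{e\in I}\mu_{ie}x^s_{ie}.
\]
The first two quantities are observable.
For $f\succeq_i g$, we call $\{e:f\succeq_i e\succeq_i g\}$ the \emph{interval} of agent $i$ with top $f$ and bottom $g$.
Let $\Lambda=27L$.
We say that an execution is \emph{clean} if
\begin{equation}\label{eq:clean}
\Bigl|\sqrt{S^t_i(I)}-\sqrt{G^t_i(I)}\Bigr|\le\sqrt\Lambda
\end{equation}
holds for all $i\in[n]$ and $t\le T+1$ whenever $I$ is an interval of agent $i$ or $I=M$, and if for $I=M$ it also holds with $\mu_{ie}$ in place of $v^s_{ie}$.

\begin{lemma}\label{lem:clean}
The execution is clean with probability at least $1-1/T$.
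\end{lemma}
\begin{proof}
Fix one of the inequalities and write $S,G$ for its two sums.
If $Y\in[0,1]$ and $|\lambda|\le1$, then
\[
\E[\exp(\lambda Y)]\le1+(\exp(\lambda)-1)\E[Y]\le\exp\bigl((\lambda+\lambda^2)\E[Y]\bigr).
\]
Given the past, the terms that round $s$ adds to $S$ are independent, lie in $[0,1]$ and have means $\mu_{ie}x^s_{ie}$.
Hence $\E[\exp(\lambda(S-G)-\lambda^2G)]\le1$.
By Markov's inequality, $\lambda(S-G)\le\lambda^2G+3L$ fails with probability at most $(2mnT)^{-3}$.
We take a union bound over at most $3m^2nT$ inequalities and the at most $2mT$ values $\lambda=\pm2^{-j}$ with $0\le j\le\lceil\log_2(mT)\rceil$.
With probability at least $1-1/T$, all of them satisfy $|S-G|\le|\lambda|G+3L/|\lambda|$.

If $G\le3L$, the choice $|\lambda|=1$ gives $|\sqrt S-\sqrt G|\le\sqrt{|S-G|}\le\sqrt{6L}$.
Otherwise, as $G\le mT$, we can choose $|\lambda|$ between $\frac12\sqrt{3L/G}$ and $\sqrt{3L/G}$.
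Then $|S-G|\le\sqrt{\Lambda G}$, which implies~\eqref{eq:clean}.
\end{proof}

We define the upper and lower confidence bounds by
\begin{equation}\label{eq:bounds}
\ub^t_{ie}=\min\biggl\{1,\ \min_{s,I}\frac{\bigl(\sqrt{S^s_i(I)}+\sqrt\Lambda\bigr)^2}{N^s_i(I)}\biggr\},\qquad
\lb^t_{ie}=\max\biggl\{0,\ \max_{s,I}\frac{\bigl(\sqrt{S^s_i(I)}-\sqrt\Lambda\bigr)_+^2}{N^s_i(I)}\biggr\},
\end{equation}
where $z_+=\max\{z,0\}$.
Here $s\le t$, and $I$ ranges over the intervals with $N^s_i(I)>0$ that have bottom $e$ (for $\ub$) or top $e$ (for $\lb$).
An interval $I$ with top $f$ and bottom $g$ satisfies $\mu_{ig}N^t_i(I)\le G^t_i(I)\le\mu_{if}N^t_i(I)$.
Therefore, in a clean execution, we have $\lb^t_{ie}\le\mu_{ie}\le\ub^t_{ie}$ for all $i,e,t$, and, if $N^t_i(I)>0$,
\begin{equation}\label{eq:accuracy}
\sqrt{\ub^t_{ig}}\le\sqrt{\mu_{if}}+2\sqrt{\Lambda/N^t_i(I)},\qquad
\sqrt{\lb^t_{if}}\ge\sqrt{\mu_{ig}}-2\sqrt{\Lambda/N^t_i(I)}.
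\end{equation}
We measure the relative and absolute uncertainty of a pair $(i,e)$ by
\[
\omega^t_{ie}=\max\bigl\{1/T,\ 1-\lb^t_{ie}/\ub^t_{ie}\bigr\},\qquad c^t_{ie}=\ub^t_{ie}\,\omega^t_{ie}.
\]
The quantities $\ub^t_{ie}\in[1/(mT),1]$, $\omega^t_{ie}\in[1/T,1]$ and $c^t_{ie}\in[1/(mT^2),1]$ are non-increasing in $t$.

The algorithm runs in \emph{phases}, each of which has a fixed per-round target $b>0$.
A \emph{plan} $p$ specifies the fraction $p_{ie}$ of the target that agent $i$ should obtain from item $e$.
The plans that are feasible with respect to the UCBs form the polytope
\[
Q_t=\Bigl\{p\in\mathbb R_+^{n\times m}:\ \sum_{e}p_{ie}=1\ (\forall i\in[n]),\quad\sum_i\frac{b\,p_{ie}}{\ub^t_{ie}}\le1\ (\forall e\in M)\Bigr\}.
\]
These polytopes shrink within a phase.
If $P(\ub^t)\ge b$, then $Q_t$ is nonempty: take an optimal $x$ for $P(\ub^t)$ and normalize the rows of $(\ub^t_{ie}x_{ie})$.
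Given weights $w^t_i>0$, the algorithm chooses the plan $p^t\in Q_t$ that minimizes the convex function
\[
F_t(p)=\sum_{i\in[n]}w^t_i\sum_{e\in M}p_{ie}\ln\frac{m\,p_{ie}}{c^t_{ie}}\qquad(0\ln0=0).
\]
We define the \emph{loss} of agent $i$ in round $t$ as $\ell^t_i=\sum_e p^t_{ie}\omega^t_{ie}\in[1/T,1]$.
Her weight grows with her cumulative loss $h_i$ in the current phase.

The procedure is given in Algorithm~\ref{alg:main}.
Each round requires one linear program and one convex program with $O(mn)$ variables, and we treat their solutions as exact.

\begin{algorithm}[tb]
\caption{Allocation with rankings}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $r\ot\lceil\log_2n\rceil$, $\Delta\ot1/2$ and $t\ot1$.
\WHILE{$t\le T$}
\STATE Start a phase: set $b\ot(1-\Delta)P(\ub^t)$, $\tau\ot0$, and $h_i\ot0$ for each $i\in[n]$.
\REPEAT
\STATE Set $w^t_i\ot(r+h_i)^r$ for each $i\in[n]$, and let $p^t$ minimize $F_t$ over $Q_t$.
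\STATE Choose any $x^t\in\cX$ with $x^t_{ie}\ge b\,p^t_{ie}/\ub^t_{ie}$ for all $(i,e)$.
\STATE Draw $a^t$ from $x^t$, observe the feedback, and compute $\ub^{t+1}$ and $\lb^{t+1}$ by~\eqref{eq:bounds}.
\STATE Set $h_i\ot h_i+\ell^t_i$ for each $i\in[n]$, $\tau\ot\tau+1$ and $t\ot t+1$.
\UNTIL{$t>T$, or $\max_i h_i\le\Delta\tau$, or $P(\ub^t)<b$}
\STATE If $\max_i h_i\le\Delta\tau$, call the phase \emph{successful} and set $\Delta\ot\Delta/2$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

This section is devoted to the following theorem. For $u\ge0$, let
\[
\phi(u)=\min\bigl\{d^{1/3}u^{2/3},\ L^{3/2}\sqrt{Ku}\bigr\}.
\]

\begin{theorem}\label{thm:upper}
With probability at least $1-1/T$, Algorithm~\ref{alg:main} satisfies
\[
\min\{\ALG,\ALG_\mu\}\ge W-O\bigl(L^3(P^*+\phi(W))\bigr).
\]
Consequently, both $R_T$ and $R^\mu_T$ are at most $O(L^3(P^*+\phi(W)))$.
\end{theorem}

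Since $P^*\le m/n$, $W\le U$ and both regrets are at most $U$, this gives the upper bound in~\eqref{eq:rate}.
It also shows that the expected reward is at least $(1-\epsilon)W$ once $T\ge CL^3/\epsilon$ and $W\ge CdL^9/\epsilon^3$, for an absolute constant $C$.

From now on we assume a clean execution, and the argument is deterministic.
Let $u^t_i=\sum_e\mu_{ie}x^t_{ie}$.
In a phase with target $b$, we have
\begin{equation}\label{eq:utility}
u^t_i\ge b\sum_e p^t_{ie}\,\lb^t_{ie}/\ub^t_{ie}\ge b(1-\ell^t_i).
\end{equation}
Thus our task is to bound the cumulative loss of each agent.
We first show that the items that are still uncertain have not been used much.

\begin{lemma}\label{lem:mass}
For $\delta>0$, let $B_\delta=L^2\delta^{-2}\min\{d/\delta,K\}$.
For every agent $i$, round $t$ and $\delta\in(1/T,1]$,
\[
\sum_{e:\ \omega^t_{ie}\ge\delta}N^t_i(\{e\})\,\ub^t_{ie}=O(B_\delta).
\]
\end{lemma}
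\begin{proof}
We omit the indices $i$ and $t$.
Classify the items with $\omega_e\ge\delta$ by the number $\alpha\in\{1,1/2,1/4,\dots\}$ for which $\sqrt{\ub_e}\in(\alpha/2,\alpha]$.
There are $O(L)$ nonempty classes.
Fix one of them.
Since $\delta>1/T$, its items satisfy $\lb_e\le(1-\delta)\ub_e$, and so $\sqrt{\ub_e}-\sqrt{\lb_e}>\delta\alpha/4$.
Hence each of them satisfies
\begin{equation}\label{eq:types}
\sqrt{\ub_e}-\sqrt{\mu_e}>\delta\alpha/8\qquad\text{or}\qquad\sqrt{\mu_e}-\sqrt{\lb_e}>\delta\alpha/8.
\end{equation}

The class can be partitioned into $O(\min\{d/\delta,K\})$ chains on each of which $\sqrt{\mu_e}$ varies by at most $\delta\alpha/16$.
Indeed, we may use the tiers, or we may cut each of the $d$ chains according to the value $\sqrt{\mu_e}\in[0,\alpha]$.
Split each piece once more so that all its items satisfy the same inequality in~\eqref{eq:types}.

Consider a resulting chain with top $f$ and bottom $g$, and let $I$ be the interval with the same top and bottom.
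Then $I$ contains the chain.
Suppose that $N(I)>0$.
We apply the first inequality of~\eqref{eq:types} to $g$, or the second to $f$.
In either case,~\eqref{eq:accuracy} gives
\begin{equation}\label{eq:cell}
\delta\alpha/8<\delta\alpha/16+2\sqrt{\Lambda/N(I)}.
\end{equation}
So the chain contributes at most $N(I)\alpha^2\le1024\Lambda/\delta^2$ to the sum.
Adding over all chains and classes proves the lemma.
\end{proof}

Lemma~\ref{lem:mass} concerns the uncertainty of items \emph{after} they have been used, whereas the loss concerns their uncertainty \emph{when} they are used.
The regularizer lets us pass from one to the other.
Define $\Phi(t)\coloneqq F_t(p^t)$.
For every probability vector $p_i$ on $M$, the range of $c^t_{ie}$ gives
\begin{equation}\label{eq:range}
0\le\sum_e p_{ie}\ln\frac{m\,p_{ie}}{c^t_{ie}}\le\ln(m^2T^2)\le2L.
\end{equation}

\begin{lemma}\label{lem:potential}
For any rounds $s\le t$ of the same phase,
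\[
\Phi(t)-\Phi(s)\ge\sum_iw^s_i\sum_ep^s_{ie}\Bigl(1-\frac{c^t_{ie}}{c^s_{ie}}\Bigr)\ge0.
\]
\end{lemma}
\begin{proof}
Since $p^t\in Q_t\subseteq Q_s$, the derivative of $F_s$ at $p^s$ in the direction $p^t-p^s$ is nonnegative.
In particular, $p^s_{ie}=0$ implies $p^t_{ie}=0$, because the derivative would otherwise be $-\infty$.
As the rows of $p^s$ and $p^t$ sum to one, the nonnegativity of the derivative reads
\[
\Phi(s)\le\sum_iw^s_i\sum_{e:\,p^t_{ie}>0}p^t_{ie}\ln\frac{m\,p^s_{ie}}{c^s_{ie}}.
\]
On the other hand, $w^t_i\ge w^s_i$ and~\eqref{eq:range} imply
\[
\Phi(t)\ge\sum_iw^s_i\sum_{e:\,p^t_{ie}>0}p^t_{ie}\ln\frac{m\,p^t_{ie}}{c^t_{ie}}.
\]
Subtracting and using $\ln z\ge1-1/z$, we obtain
\[
\Phi(t)-\Phi(s)\ge\sum_iw^s_i\sum_{e:\,p^t_{ie}>0}\Bigl(p^t_{ie}-p^s_{ie}\frac{c^t_{ie}}{c^s_{ie}}\Bigr)
\ge\sum_iw^s_i\Bigl(1-\sum_ep^s_{ie}\frac{c^t_{ie}}{c^s_{ie}}\Bigr).
\]
This is the first inequality, and the second follows from $c^t_{ie}\le c^s_{ie}$.
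\end{proof}

In the next two lemmas, $\cT$ is an initial segment of the rounds of a phase with target $b$.
We write $h_i=\sum_{t\in\cT}\ell^t_i$, $z_i=r+h_i$ and $Z=\sum_iz_i^r$.
Note that $w^t_i\le z_i^r$ for all $t\in\cT$.

\begin{lemma}\label{lem:weighted}
We have $\sum_{t\in\cT}\sum_iw^t_i\ell^t_i\le\rho Z$ for some $\rho=O\bigl(L(1+\phi(bT)/b)\bigr)$.
\end{lemma}
\begin{proof}
For $\delta\in(2/T,1]$, we first bound
\[
A_\delta\coloneqq\sum_{s\in\cT}\sum_i\ \sum_{e:\ \omega^s_{ie}\ge\delta}w^s_ip^s_{ie}.
\]
Let $k$ be a positive integer, and cut $\cT$ into blocks of $k$ consecutive rounds, where the last block may be shorter.
The last block contributes at most $kZ$.
Consider any other block.
Let $t'$ be its first round, and let $t$ be the first round of the next block.
We divide the terms $(s,i,e)$ of this block into two kinds.

First, consider the terms with $c^t_{ie}\le c^s_{ie}/2$.
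By Lemma~\ref{lem:potential}, for each $s$ they sum to at most $2(\Phi(t)-\Phi(s))\le2(\Phi(t)-\Phi(t'))$.
Hence the block contributes at most $2k(\Phi(t)-\Phi(t'))$.
These bounds telescope, and by~\eqref{eq:range} their total over all blocks is at most $4kLZ$.

Second, consider the terms with $c^t_{ie}>c^s_{ie}/2$.
Both factors of $c_{ie}=\ub_{ie}\omega_{ie}$ are non-increasing, so $\omega^t_{ie}\ge\delta/2$ and $\ub^t_{ie}\ge\ub^s_{ie}/2$.
It follows that $p^s_{ie}\le x^s_{ie}\ub^s_{ie}/b\le2x^s_{ie}\ub^t_{ie}/b$.
By Lemma~\ref{lem:mass}, these terms sum over the block to at most
\[
\frac2b\sum_iz_i^r\sum_{e:\ \omega^t_{ie}\ge\delta/2}N^t_i(\{e\})\,\ub^t_{ie}=O(ZB_\delta/b).
\]

There are at most $T/k$ blocks other than the last, so $A_\delta=O(Z)\cdot(kL+TB_\delta/(kb))$.
The choice $k=\lceil\sqrt{TB_\delta/(bL)}\rceil$ yields
\begin{equation}\label{eq:scale}
\delta A_\delta=O(Z)\cdot\Bigl(\delta L+L^{3/2}\sqrt{(T/b)\min\{d/\delta,K\}}\Bigr).
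\end{equation}

Now let $\epsilon\ge2/T$, and let $\delta$ range over the powers of two in $(\epsilon,1]$.
Every $\omega\in[0,1]$ satisfies $\omega\le2\epsilon+\sum_\delta2\delta\cdot\mathbf 1[\omega\ge\delta]$.
Thus~\eqref{eq:scale} gives
\[
\sum_{t\in\cT}\sum_iw^t_i\ell^t_i=O(Z)\cdot\Bigl(\epsilon T+L+L^{3/2}\sqrt{T/b}\,\min\bigl\{\sqrt{d/\epsilon},\ L\sqrt K\bigr\}\Bigr).
\]
For $\epsilon=2/T+L(d/(bT))^{1/3}$, the last factor is $O(L+Ld^{1/3}(bT)^{2/3}/b)$.
For $\epsilon=2/T$, it is $O(L+L^{5/2}\sqrt{KbT}/b)$.
The smaller of the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:agent}
There is an absolute constant $C_0\ge1$ such that, for every agent $i$,
\[
b\,h_i\le\Gamma(b)\coloneqq C_0L^2\bigl(b+\phi(bT)\bigr).
\]
\end{lemma}
\begin{proof}
For $y\ge r$ and $\ell\in[0,1]$, we have $(y+\ell)^{r+1}-y^{r+1}\le(r+1)\ell(y+1)^r\le3(r+1)\ell y^r$.
We sum this over the rounds in $\cT$ and over the agents.
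Lemma~\ref{lem:weighted} and $nr^r\le Z$ then give
\[
\|z\|_{r+1}^{r+1}\le nr^{r+1}+3(r+1)\rho Z\le\bigl(r+3(r+1)\rho\bigr)Z.
\]
By H\"older's inequality, $Z\le n^{1/(r+1)}\|z\|_{r+1}^r\le2\|z\|_{r+1}^r$.
Therefore $h_i\le\|z\|_{r+1}\le2r+6(r+1)\rho$, and the claim follows from $r=O(L)$.
\end{proof}

It remains to account for the choice of the targets.

\begin{lemma}\label{lem:phases}
There are $O(L)$ phases.
In a phase of length $\tau$, every agent $i$ satisfies $\sum_tu^t_i\ge\tau P^*-4\Gamma(P^*)$, where the sum is over the rounds of the phase.
\end{lemma}
\begin{proof}
Since $\ell^t_i\ge1/T$, a phase can be successful only if $\Delta\ge1/T$.
Hence there are $O(L)$ successful phases, and $\Delta$ takes $O(L)$ values.
Call a phase \emph{aborted} if it is neither successful nor the last one.
An aborted phase multiplies $P(\ub^t)$ by a factor smaller than $1-\Delta$.
Moreover, $P(\ub^t)$ is non-increasing and is at least $\max\{P^*,P(\ub^1)/(mT)\}$.
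So at most $\log_2(mT)$ phases with $\Delta=1/2$ are aborted.

Next fix $\Delta\le1/4$.
Let $\bar P$ be the value of $P(\ub^t)$ at the start of the successful phase that had slack $2\Delta$.
By~\eqref{eq:utility}, the average of $x^t$ over that phase gives every agent expected utility at least $(1-2\Delta)^2\bar P$.
Thus $P^*\ge(1-2\Delta)^2\bar P\ge(1-\Delta)^6\bar P$, and at most six phases with slack $\Delta$ are aborted.
This proves the first claim.

For the second claim,~\eqref{eq:utility} and Lemma~\ref{lem:agent} give $\sum_tu^t_i\ge\tau b-\Gamma(b)$.
Observe that $\Gamma(b)$ is increasing and $\Gamma(b)/b$ is non-increasing.
If $b\ge P^*$, then
\[
\sum_tu^t_i\ge\frac{P^*}b\sum_tu^t_i\ge\tau P^*-\frac{P^*}b\,\Gamma(b)\ge\tau P^*-\Gamma(P^*).
\]
Suppose that $b<P^*$.
Either $\tau=1$, or the phase did not stop after $\tau-1$ rounds.
In both cases $\Delta(\tau-1)b\le\Gamma(b)$, by Lemma~\ref{lem:agent}.
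Also, $P^*\le b/(1-\Delta)$ implies $P^*-b\le2\Delta b$.
Hence $\tau(P^*-b)\le2\Gamma(b)+b\le3\Gamma(b)$, and so $\sum_tu^t_i\ge\tau P^*-4\Gamma(b)\ge\tau P^*-4\Gamma(P^*)$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}.
If $W<1$, then $W\le\phi(W)$ and there is nothing to prove.
Let $W\ge1$, so that $\sqrt W\le\phi(W)$.
Summing Lemma~\ref{lem:phases} over the phases shows that, for every agent $i$,
\[
G\coloneqq\min\{G^{T+1}_i(M),W\}\ge W-O(L)\,\Gamma(P^*).
\]
By~\eqref{eq:clean}, her cumulative utility satisfies
\[
S^{T+1}_i(M)\ge\bigl(\sqrt G-\sqrt\Lambda\bigr)_+^2\ge G-2\sqrt{\Lambda W}\ge W-O\bigl(L^3(P^*+\phi(W))\bigr).
\]
The same holds with $\mu_{ie}$ in place of $v^t_{ie}$.
Together with Lemma~\ref{lem:clean}, this proves the first statement.
The regret bounds follow from~\eqref{eq:benchmark}, because executions that are not clean contribute at most $W/T=P^*$.
\qed

\subsection{Inaccurate Rankings}

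The guarantee degrades gradually if agents misorder items of similar value.
Suppose that $f\succeq_ig$ only implies $\mu_{ig}\le(1+\zeta)\mu_{if}$, for a known $\zeta\in[0,1]$.
In~\eqref{eq:bounds}, we multiply the fraction defining $\ub$ by $1+\zeta$ and divide the fraction defining $\lb$ by $1+\zeta$.
The confidence bounds remain valid, and~\eqref{eq:accuracy} becomes
\[
\sqrt{\ub^t_{ig}}\le(1+\zeta)\sqrt{\mu_{if}}+3\sqrt{\Lambda/N^t_i(I)},\qquad
\sqrt{\lb^t_{if}}\ge(1-\zeta)\sqrt{\mu_{ig}}-3\sqrt{\Lambda/N^t_i(I)}.
\]
The right-hand side of~\eqref{eq:cell} becomes $\delta\alpha/16+\zeta\alpha+3\sqrt{\Lambda/N(I)}$.
So Lemma~\ref{lem:mass} still holds under the extra condition $\delta\ge32\zeta$.
Adding $64\zeta$ to $\epsilon$ in the proof of Lemma~\ref{lem:weighted} replaces $\phi(u)$ by $\phi(u)+\zeta u/L$, and the rest is unchanged.
Therefore the regret bound increases by $O(L^2\zeta W)$.

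\subsection{Extension to Capacity Constraints}

Theorem~\ref{thm:upper} also holds when agent $i$ may hold at most $k_i$ items per round, for given positive integers $k_i$, and items may stay unassigned.
We now define $P(\cdot)$ with
\[
\cX=\Bigl\{x\in\mathbb R_+^{n\times m}:\ \sum_ix_{ie}\le1\ (\forall e\in M),\quad\sum_ex_{ie}\le k_i\ (\forall i\in[n])\Bigr\},
\]
and let $Q_t$ consist of the plans with $(b\,p_{ie}/\ub^t_{ie})_{i,e}\in\cX$.
Since $\cX$ is convex and closed downward, $Q_t$ is convex, shrinks within a phase, and is nonempty if $P(\ub^t)\ge b$.

We draw $a^t$ by the dependent rounding of Gandhi et al.~\cite{GKPS}.
It preserves the marginals $x^t_{ie}$ and rounds every row and column sum to its floor or ceiling.
Moreover, for every agent $i$, set $I\subseteq M$ and $\beta\in\{0,1\}$, it satisfies
\[
\Pr[a^t_{ie}=\beta\text{ for all }e\in I]\le\prod_{e\in I}\Pr[a^t_{ie}=\beta].
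\]
Only the proof of Lemma~\ref{lem:clean} used independent rounding.
It needs $\E\prod_{e\in I}(1+\kappa_ea^t_{ie})\le\prod_{e\in I}(1+\kappa_ex^t_{ie})$, given the past, for $\kappa_e=\E[\exp(\lambda v^t_{ie})]-1$ and for $\kappa_e=\exp(\lambda\mu_{ie})-1$.
For $\lambda>0$, this follows by expanding the product.
For $\lambda<0$, it follows by first writing $1+\kappa_ea^t_{ie}=(1+\kappa_e)+|\kappa_e|(1-a^t_{ie})$.

\section{Lower Bound}

In this section, we show that every term of~\eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ with the following property.
Let $n\ge2$, $1\le d\le K\le m$ and $\min\{K,U\}\ge K_0$.
For any randomized algorithm, there is an instance with at most $d$ chains and at most $K$ tiers per agent on which both $R_T$ and $R^\mu_T$ are
\[
\Omega\Bigl(\frac mn+\min\bigl\{U,\ d^{1/3}U^{2/3},\ \sqrt{KU}\bigr\}\Bigr).
\]
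\end{theorem}

It suffices to prove the bound for each of the two summands.
For each, we construct a random instance whose submitted orders are fixed.
By averaging, we may then assume that the algorithm is deterministic.

Both constructions use a set $M'\subseteq M$ with $|M'|\le m/2$.
Agents $1$ and $2$ have positive means of at most $1/n$ on $M'$, and value $0$ elsewhere.
They append the items outside $M'$ to the bottom of one of their chains.
Any other agent has the deterministic value $1$ outside $M'$ and $0$ on $M'$, and submits a consistent total order.
Over $T$ rounds, these other agents can each obtain at least $U/2-1$ from $M\setminus M'$.
We will use the bound
\begin{equation}\label{eq:average}
\max\bigl\{\E[\ALG],\E[\ALG_\mu]\bigr\}\le\frac12\,\E\Bigl[\sum_{t}\sum_{e\in M'}\bigl(\mu_{1e}a^t_{1e}+\mu_{2e}a^t_{2e}\bigr)\Bigr].
\end{equation}

\subsection{Lower Bound from the First Round}

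Let $M'=M_1\cup M_2$, where $M_1$ and $M_2$ are disjoint sets of $q=\lfloor m/4\rfloor$ items.
Agents $1$ and $2$ submit a total order with $M_1$ above $M_2$, and all values are deterministic.
Both agents have value $1/n$ on $M_1$.
One of them, chosen uniformly, has value $1/n$ on $M_2$, and the other has value $1/(2n)$ there.

Since $qT/n\le U/4\le U/2-1$, we have $\OPT=\OPT_\mu\ge qT/n$.
The first allocation does not depend on the random choice.
So in round $1$, each item of $M_2$ contributes at most $3/(4n)$ in expectation to the sum in~\eqref{eq:average}.
The right-hand side of~\eqref{eq:average} is thus at most $qT/n-q/(8n)$, and both regrets are $\Omega(m/n)$ on one of the two instances.

\subsection{Lower Bound from Noise}

Let
\[
H=\Bigl\lfloor\frac14\min\bigl\{U,\ (d^2U)^{1/3},\ K\bigr\}\Bigr\rfloor,\qquad
q=\Bigl\lfloor\frac m{4H}\Bigr\rfloor,\qquad
J=\Bigl\lceil\frac{2H}d\Bigr\rceil,\qquad
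\gamma=\frac1{20n}\sqrt{\frac HU}.
\]
We can make $H$ larger than any given constant by the choice of $K_0$.
Since $4H\le m$, we have $m/8\le qH\le m/4$.
Moreover,
\begin{equation}\label{eq:step}
n\gamma J\le\frac1{20}\biggl(\sqrt{\frac HU}+2\sqrt{\frac{H^3}{d^2U}}\biggr)\le\frac1{10}.
\end{equation}

The set $M'$ consists of $2H$ groups of $q$ items.
We arrange the groups in at most $d$ chains of at most $J$ groups each, and order the items within a group arbitrarily.
Agents $1$ and $2$ both submit this order.
If group $g$ is the $j$-th lowest group of its chain, let $\theta_g=(1+j/J)/(5n)$.
We also divide the groups into $H$ pairs.
Independently for each pair $\{g,g'\}$, we draw $\sigma_g\in\{-1,1\}$ uniformly and set $\sigma_{g'}=-\sigma_g$.
For the items of group $g$, agent $2$ has the deterministic value $\theta_g$, and agent $1$ has Bernoulli values with mean $\theta_g+\gamma\sigma_g$.

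By~\eqref{eq:step}, $2\gamma$ is at most the step height $1/(5nJ)$.
Hence the order is consistent with the means for every $\sigma$, and the means of both agents on $M'$ lie in $[1/(5n),1/(2n)]$.
Every agent has at most $2H+1\le K$ tiers.
Let $B=qT\sum_g\theta_g$.

\begin{lemma}\label{lem:lb-opt}
For every $\sigma$, we have $\OPT_\mu\ge\E[\OPT]\ge B/2+qT\gamma H/4-1-\sqrt U$.
\end{lemma}
\begin{proof}
We regard the $T$ rounds as $T$ copies of each item.
As $\sum_g\sigma_g=0$, each of agents $1$ and $2$ has total expected value $B$ for the copies of $M'$.
For $y\in[1/4,3/4]$, give agent $1$ the fraction $y+\sigma_g/4$ of group $g$, and give agent $2$ the rest.
Their expected utilities add up to $B+qT\gamma H/2$.
At $y=1/4$, agent $1$ gets at most $B/2$ and agent $2$ gets at least $B/2$.
At $y=3/4$, the reverse holds.
So for some $y$ both get $V=B/2+qT\gamma H/4$, and $V\le|M'|T/n\le U/2$.

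While two copies are shared, the two agents can trade parts of them, with neither losing, until one is no longer shared.
Rounding the last shared copy costs at most $1$.
Thus $\OPT_\mu\ge V-1$.
Finally, only agent $1$ has random values.
Under a fixed sequence of allocations, her utility has variance at most $T\sum_e\mu_{1e}\le U$.
Therefore $\E[\OPT]\ge\OPT_\mu-\sqrt U$.
\end{proof}

\begin{lemma}\label{lem:lb-alg}
On average over $\sigma$, the right-hand side of~\eqref{eq:average} is at most $B/2+qT\gamma H/8$.
\end{lemma}
\begin{proof}
Let $Y_g\in[0,qT]$ be the number of copies from group $g$ that agent $1$ receives.
The sum in~\eqref{eq:average} is at most $B+\gamma\sum_g\sigma_gY_g$.
Fix a pair $\{g,g'\}$ and the signs of all other pairs.
Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the feedback for $\sigma_g=1$ and $\sigma_g=-1$.

The KL divergence between Bernoulli distributions with means $\beta$ and $\beta'$ is at most $(\beta-\beta')^2/(\beta'(1-\beta'))$.
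For our means, this is at most $27n\gamma^2$.
At most $2qT$ observations depend on $\sigma_g$, so the chain rule gives
\[
\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le54\,qTn\gamma^2=\frac{54}{400}\cdot\frac{qH}m\le\frac18.
\]
By Pinsker's inequality, the total variation distance is at most $1/4$.
Since $Y_g-Y_{g'}$ lies in an interval of length $2qT$,
\[
\E\bigl[\sigma_g(Y_g-Y_{g'})\bigr]=\tfrac12\bigl(\E_+[Y_g-Y_{g'}]-\E_-[Y_g-Y_{g'}]\bigr)\le qT/4.
\]
Summing over the $H$ pairs proves the lemma.
\end{proof}

By Lemmas~\ref{lem:lb-opt} and~\ref{lem:lb-alg}, there is a $\sigma$ for which both regrets are at least
\[
\frac{qT\gamma H}8-1-\sqrt U\ge\frac{\sqrt{HU}}{1280}-1-\sqrt U.
\]
For sufficiently large $K_0$, this is $\Omega(\sqrt{HU})=\Omega(\min\{U,d^{1/3}U^{2/3},\sqrt{KU}\})$, which proves Theorem~\ref{thm:lower}.

In each construction, the possible values of any $\mu_{ie}$ differ by a factor of at most two.
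Hence the theorem remains true if the algorithm is told all the means up to this factor, and in particular if it is told which of them are zero.

\section{Conclusion and Discussion}

We studied BMMFA with ordinal information and determined its minimax regret~\eqref{eq:rate} up to logarithmic factors.
The amount of utility that an agent must collect before the service becomes nearly fair is governed by the number of chains in her order, rather than by the size of the catalog.
Competition for the items during learning adds only the loss of polylogarithmically many rounds.

We have not optimized the logarithmic factors, and their correct powers remain open.
Our algorithm solves a convex program in every round, and it would be useful to reach the $O(mn)$ time per round of~\cite{HIS}.
Other directions are general matroid constraints and rankings that contain a few arbitrary errors.

\begin{thebibliography}{99}

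\bibitem{AD} S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{EC}, 2014.

\bibitem{ABFV1} G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, and A.~A. Voudouris. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. \emph{Artificial Intelligence}, 296, 2021.

\bibitem{ABFV2} G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, and A.~A. Voudouris. A few queries go a long way: Information-distortion tradeoffs in matching. \emph{Journal of Artificial Intelligence Research}, 74, 2022.

\bibitem{ABL} J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{AAG} B.~Awerbuch, Y.~Azar, E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter. Load balancing in the $L_p$ norm. In \emph{FOCS}, 1995.

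\bibitem{BKS} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{Journal of the ACM}, 65(3), 2018.

\bibitem{CST} J.~Chen, A.~Sidford, and T.-W. Tu. Entropy regularization and faster decremental matching in general graphs. In \emph{SODA}, 2025.

\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1), 1975.

\bibitem{Dum} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9(3), 2003.

\bibitem{EPR} Y.~E. Erginbas, S.~Phade, and K.~Ramchandran. Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143, 2022.

\bibitem{FKV} A.~Filos-Ratsikas, G.~Kalantzis, and A.~A. Voudouris. Approximate-EFX allocations with ordinal and limited cardinal information. arXiv:2602.08714, 2026.

\bibitem{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53(3), 2006.

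\bibitem{HS} D.~Halpern and N.~Shah. Fair and efficient resource allocation with partial information. In \emph{IJCAI}, 2021.

\bibitem{HIS} T.~Harada, S.~Ito, and H.~Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.

\bibitem{JJST} A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian. Regularized box-simplex games and dynamic decremental bipartite matching. In \emph{ICALP}, 2022.

\bibitem{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

\bibitem{RV} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NIPS}, 2013.

\bibitem{SS} K.~A. Sankararaman and A.~Slivkins. Combinatorial semi-bandits with knapsacks. In \emph{AISTATS}, 2018.

\bibitem{YB} F.~Yang and R.~F. Barber. Contraction and uniform convergence of isotonic regression. \emph{Electronic Journal of Statistics}, 13(1), 2019.

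\end{thebibliography}

\appendix

\section{Optimism Without Regularization}\label{app:optimism}

We show that solving the optimistic LP exactly can fail even under favorable conditions.
Let $m=kn$ for a positive integer $k$, and let all agents submit the ranking $1\succeq2\succeq\dots\succeq m$.
All values are deterministic, and the algorithm knows this.
Agents $2,\dots,n$ have the same known values $1\ge\theta_1>\dots>\theta_m\ge1/2$.
Agent $1$ has value $1$ for the first $k$ items and $0$ for the rest, which is not known.
Then $P^*\ge k/2$.

In each round, the \emph{optimistic rule} replaces the values of agent $1$ by the largest values in $[0,1]$ that agree with her ranking and past feedback.
It then draws an allocation whose marginals are optimal for~\eqref{eq:LP} with these values.

\begin{proposition}
If $T\le n-1$, the optimistic rule has $\ALG=0$, however it breaks ties.
\end{proposition}
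\begin{proof}
Suppose that the optimistic values of agent $1$ are $1$ on $\{1,\dots,j\}$ and $0$ elsewhere, where $j\ge2k$.
We claim that no optimal solution gives her a part of an item $e\le j-k$.
Suppose otherwise, and recall that the optimal value is at most $k$.

If she holds all of the items $j-k+1,\dots,j$, then her optimistic utility exceeds $k$.
Dividing a small part of $e$ among the other agents increases the minimum, a contradiction.
Otherwise, another agent $i$ holds a part of an item $f$ with $e<f\le j$.
Let agent $1$ take a small amount $\eta$ of $f$ from $i$ in exchange for the amount $\eta\theta_f/\theta_e<\eta$ of $e$.
Agent $i$ is indifferent, and agent $1$ strictly gains.
After dividing a sufficiently small further part of $e$ among agents $2,\dots,n$, everyone has strictly gained, again a contradiction.

Hence agent $1$ receives only items $e>j-k\ge k$, which have value $0$ for her, and $j$ decreases by at most $k$.
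Initially $j=kn$, so $j\ge2k$ holds at the start of each of the first $n-1$ rounds.
\end{proof}

\end{document}
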